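# Lower Bounds for Gradient Descent with Small Initialization in Unregularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately gradient descent (GD), started at scale $\alpha$, recovers an incoherent positive semidefinite $d\times d$ matrix of rank $r$ from a random fraction $p$ of its entries. Ma and Fattahi proved that the error quickly drops to $O(\alpha)$, using a sample size that grows with the condition number $\kappa$ and with $\log(1/\alpha)$. Convex methods need only $O(dr\log d)$ entries. We show that GD cannot match them.

For a family of incoherent matrices, we prove that over-parameterized GD stalls at error $\alpha^{\gamma+o(1)}$ as $\alpha$ and the step-size vanish. Up to an arbitrarily small additive constant,
$$\gamma=2\exp\Big(-r\big(1-\kappa^{-1/(r-1)}\big)\sqrt{2r/(pd)}\Big).$$
For $r\le d^{1/4}$, fast convergence to any fixed power of $\alpha$ therefore requires $\Omega(dr\min\{r,\log\kappa\}^2)$ entries. A guarantee free of $\kappa$ and $\alpha$ requires $\Omega(dr^3)$. The cause is that sampling noise amplified while one component is learned is handed to the next component and amplified again. With exact parameterization, we show that $\Omega(\kappa^2dr)$ entries are needed for GD to succeed from every small, well-aligned initial point.

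## 1 Introduction

In symmetric matrix completion, a positive semidefinite (PSD) matrix $X^\star\in\mathbb R^{d\times d}$ of rank $r$ is revealed on a random set $\Omega$ of density $p$. A common estimator runs GD on
$$f(U)=\frac1{4p}\big\|\mathcal P_\Omega(UU^\top-X^\star)\big\|_F^2,\qquad U\in\mathbb R^{d\times r'}.\tag{MC}$$
When $r'>r$, this loss has minimizers far from $X^\star$, and recovery relies on starting at a small scale $\alpha$.

Ma and Fattahi (2024) proved that such a start works. For a $\mu$-incoherent matrix and $p\gtrsim\kappa^6\mu^4r^9\log^6(1/\alpha)\log^2(d)/d$, GD with step-size $\eta$ reaches error $O(\alpha)$ in $O(\log(1/\alpha)/(\eta\sigma_r^\star))$ iterations. They expect that $r^9$ can be lowered to $r^2$.

Since then, the optimal rate $p\asymp\mu r\log(d)/d$ has been attained by nuclear norm minimization (Hariri, 2026a; Yan et al., 2026) and by a purpose-built nonconvex method (Hariri, 2026b). This rate involves neither $\kappa$ nor the target accuracy, which raises the following question.

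> *How many entries does GD with small initialization need if the sample size may depend on neither the condition number nor the initialization scale?*

### 1.1 Summary of Contributions

- **The accuracy of over-parameterized GD.** For a family of incoherent matrices, we determine the power of $\alpha$ at which GD stalls, from above and from below. It falls from nearly $2$ to nearly $0$ within a range of sampling rates where convex recovery is exact. Table 1 lists the resulting lower bounds.

- **A limit of the alignment condition.** For $r'=r$ and $p$ below roughly $2\kappa^2\mu r/d$, GD fails from some arbitrarily small and almost perfectly aligned initial points.

- **Dynamic flag decomposition.** We follow $r+1$ nested subspaces through all the saddle points that GD visits. This gives an exact formula for the exponent under a transversality condition, which we prove for randomly sampled entries.

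| Method | Number of entries | Type |
|---|---|---|
| Nuclear norm (Hariri, 2026a; Yan et al., 2026) | $\mu dr\log d$ | sufficient |
| Riemannian GD, multiscale start (Cai et al., 2026) | $\mu dr\log d\,\log(d\kappa)$ | sufficient |
| GD (Ma and Fattahi, 2024) | $\kappa^6\mu^4dr^9\log^2d\,\log^6(1/\alpha)$ | sufficient |
| **GD, all small $\alpha$ (Corollary 2)** | $\mu dr\min\{r,\log\kappa\}^2$ | **necessary** |
| **GD, all small $\alpha$ and all $\kappa$ (Corollary 2)** | $\mu dr^3$ | **necessary** |
| **GD, all aligned starts (Theorem 3)** | $\kappa^2\mu dr$ | **necessary** |

*Table 1: Sample sizes up to constants. Section 2 gives the parameter ranges of the lower bounds.*

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are in decreasing order. The all-ones matrix is $J$, the indicator vector of $S$ is $\mathbf 1_S$, and $\mathcal P_{\mathcal F}$ projects orthogonally onto a subspace $\mathcal F$.

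## 2 Problem Setup and Main Results

Let $X^\star$ have nonzero eigenvalues $\sigma_1^\star\ge\dots\ge\sigma_r^\star$, eigenvector matrix $V^\star\in\mathbb R^{d\times r}$, and $\kappa=\sigma_1^\star/\sigma_r^\star$. It is *$\mu$-incoherent* if $\|V^\star\|_{2,\infty}^2\le\mu r/d$. Each ordered pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. Put
$$W_{ij}=\frac{1\{(i,j)\in\Omega\}+1\{(j,i)\in\Omega\}}{2p},\qquad M(X)=W\circ(X^\star-X).$$
The iterates are
$$U_{t+1}=\big(I+\eta M(X_t)\big)U_t,\qquad X_t=U_tU_t^\top,\qquad U_0=\alpha Z.\tag{GD}$$
*Orthogonal initialization* means that $r'=d$ and $ZZ^\top=I$.

**Definition (Accuracy exponent).** Fix $X^\star,\Omega,Z$. GD has *accuracy exponent* $\gamma>0$ if there are $c,C>0$ such that, for every $\xi>0$ and all sufficiently small $\alpha$ and $\eta$,
$$\min_{t\le C\eta^{-1}\log(1/\alpha)}\|X_t-X^\star\|\le\alpha^{\gamma-\xi},\qquad \|X_t-X^\star\|\ge\min\Big\{\alpha^{\gamma+\xi},\frac c{\eta t}\Big\}\ \text{ for all }t\ge1.$$
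No relation between $\alpha$ and $\eta$ is imposed.

**Theorem 1 (Accuracy of over-parameterized GD).** For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds. Let $n\le d/r$ be an integer, let $q\ge1+\delta$, and suppose that
$$C_\delta\,\frac{r+\log d}{n}\le p\le\frac1{C_\delta r}.$$
Put $\rho=\sqrt{2/(pn)}$. There is a deterministic PSD matrix $X^\star$ of rank $r$ with
$$\|V^\star\|_{2,\infty}^2\le\frac{1+\delta}n,\qquad q^{1-k}\le\sigma_k^\star\le(1+\delta)q^{1-k},$$
for which, with probability at least $1-e^{-pn/C_\delta}$, GD has an accuracy exponent $\gamma$ satisfying
$$\big|\gamma-2e^{-\rho r(1-1/q)}\big|\le\delta.$$
The same $\gamma$ applies to every $r'>r$ and almost every $Z$, and to every invertible $Z$ when $r'=d$.

Thus $n\approx d/(\mu r)$ and $q^{r-1}\approx\kappa$. For large $r$ and $q$ near $1$, the formula reads $\gamma\approx2\kappa^{-\rho}$.

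**Corollary 2 (Necessary sampling rate).** For every $\gamma_0\in(0,1]$ there are $c_1,C_1>0$ such that the following holds. Let $\mu,\kappa\ge1$ and $n=\lfloor d/(\mu r)\rfloor\ge1$, and suppose that
$$C_1\frac{\log d}n\le p\le c_1\min\Big\{\frac{r^2}n,\ \frac{\log^2\kappa}n,\ n^{-1/3}\Big\}.$$
There is a $3\mu$-incoherent PSD matrix of rank $r$ and condition number at most $\kappa$ with the following property. With probability at least $1-d^{-3}$, for all sufficiently small $\alpha$ and $\eta$, GD with orthogonal initialization satisfies
$$\|X_t-X^\star\|\ge\alpha^{\gamma_0}\qquad\text{for all }t\le\eta^{-1}\alpha^{-\gamma_0/2}.$$
If the condition number is unrestricted, the matrix can be chosen so that this holds for every $\eta\le1/\sigma_1^\star$.

**Sample complexity.** If $\mu r^4\le d$, the term $n^{-1/3}$ is inactive, and we obtain the first two lower bounds in Table 1. In particular, a $\widetilde O(dr^2)$ guarantee cannot be uniform in $\kappa$ and $\alpha$, whatever $\alpha$-independent factor multiplies its error bound. On our family the threshold is sharp: the exponent crosses $1$ at $pn\approx2r^2(1-1/q)^2/\log^22$.

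**Computational complexity.** To reach error $\epsilon$, GD must either start below $\epsilon^{1/\gamma-o(1)}$ or run for $\Omega(1/(\eta\epsilon))$ iterations. Under the hypotheses of Corollary 2, the power $1/\gamma$ can exceed any prescribed constant.

**Effect of over-parameterization.** One surplus column gives the same exponent as $r'=d$. Gaussian and orthogonal initialization also give the same exponent.

We now turn to $r'=r$. Ma and Fattahi ask only that $\|Z\|=1$ and $\sigma_r(V^{\star\top}Z)\ge c_0$, and their examples include a matrix $Z$ computed from the observations. A guarantee covering all such $Z$ cannot lower their factor $\kappa^6$ below $\kappa^2$.

**Theorem 3 (Failure of exactly-parameterized GD from aligned starts).** In Theorem 1, suppose also that $q^{r-1}\rho\ge1+\delta$. For the same $X^\star$ and on the same event, there is $c=c(X^\star,\Omega)>0$ with the following property. For all sufficiently small $\alpha$ and $\eta$, some $Z\in\mathbb R^{d\times r}$ satisfies
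$$Z^\top Z=I,\qquad\sigma_r(V^{\star\top}Z)\ge1-\delta,\qquad\inf_{t\ge0}\|X_t-X^\star\|\ge c.$$

Here $Z$ depends on $\Omega$, $\alpha$ and $\eta$. Up to a factor $1+O(\delta)$, the added hypothesis says $p\le2\kappa^2\mu r/d$.

## 3 Proof Outline

Section 3.1 computes the exponent of any regular instance. Section 3.2 constructs regular instances with a small exponent, and Section 3.3 treats exact parameterization. The appendix contains the full proofs.

### 3.1 Dynamic Flag Decomposition

In the time $\tau=\eta t$, GD discretizes the rank-preserving flow $\dot X=M(X)X+XM(X)$. We let this flow carry a *flag*: subspaces $\mathcal F_0\subset\dots\subset\mathcal F_{r+1}$ with $\dim\mathcal F_j=j$, whose vectors solve $\dot x=M(X)x$. Each manifold
$$\mathcal M_k=\{(X,\mathcal F_k,\dots,\mathcal F_{r+1}):X=X^\top,\ \operatorname{col}X\subseteq\mathcal F_k\}$$
is invariant.

Consider PSD matrices $\bar X_0=0,\bar X_1,\dots,\bar X_r=X^\star$ with $\operatorname{rank}\bar X_k=k$. Write $\bar M_k=M(\bar X_k)$ and $\lambda_{k,j}=\lambda_j(\bar M_k)$, and assume:

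- **(R1)** $\bar M_k\bar X_k=0$, and $\bar X_k$ is a hyperbolic sink of the flow on rank-$k$ matrices.
- **(R2)** For $k<r$, the eigenvalues $\lambda_{k,1},\dots,\lambda_{k,r+1-k}$ are positive and simple.

For $k<r$, let $\Theta_k\in\mathcal M_k$ be the equilibrium in which $X=\bar X_k$ and $\mathcal F_j$ is spanned by $\operatorname{col}\bar X_k$ and the top $j-k$ eigenvectors of $\bar M_k$. Forgetting $\mathcal F_k$ makes it a point of $\mathcal M_{k+1}$.

**Lemma 4 (Transitions).** In $\mathcal M_k$, the point $\Theta_k$ is a hyperbolic sink. In $\mathcal M_{k+1}$, it is hyperbolic with a one-dimensional unstable manifold. Exactly one branch of this manifold has $X\succeq0$, and on it $\operatorname{rank}X=k+1$.

We call this branch the *$(k+1)$-th transition*. The pair $(X^\star,\Omega)$ is *regular* if, in addition:

- **(R3)** For $1\le k<r$, the $k$-th transition converges to $\Theta_k$. Along the $r$-th transition, $X\to X^\star$.

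Define $T_0,\dots,T_{r-1}$ and $\gamma$ by
$$\sum_{i=0}^{j-1}T_i\lambda_{i,j-i}=1\quad(1\le j\le r),\qquad\gamma=2-2\sum_{i=0}^{r-1}T_i\lambda_{i,r+1-i}.\tag{1}$$
Let $Q_j$ have the top $j$ eigenvectors of $\bar M_0$ as its columns.

**Proposition 5 (Exact exponent).** If $(X^\star,\Omega)$ is regular, then all $T_i$ and $\gamma$ are positive, and the following hold.

1. If $Q_{r+1}^\top Z$ has rank $r+1$, then GD has accuracy exponent $\gamma$.
2. If $r'=r$ and $\det(Q_r^\top Z)\ne0$, then for small $\alpha,\eta$ the iterates converge to some $U_\infty$ with $U_\infty U_\infty^\top=X^\star$. The sign of $\det(V^{\star\top}U_\infty)\det(Q_r^\top Z)$ does not depend on $Z$.

Informally, GD spends time $T_k\log(1/\alpha)$ near $\bar X_k$, during which $\sigma_j(U_t)$ grows at rate $\lambda_{k,j-k}$ for $j>k$. Suppose the unlearned directions all have size about $\alpha^b$, and the noise eigenvalues of $\bar M_k$ are $\rho$ times its top eigenvalue. When the leading direction reaches constant size, the others have reached $\alpha^{(1-\rho)b}$. After $r$ stages the exponent is about $2(1-\rho)^r$.

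### 3.2 Transfer of Noise between Weakly Coupled Blocks

Choose disjoint blocks $B_1,\dots,B_r\subseteq[d]$ of size $n$, and a constant $\zeta>0$ that is small in terms of $\delta$. Let $v_l$ be positive on $B_l$ and zero elsewhere. Draw the numbers $nq^{l-1}v_{l,i}^2$, $i\in B_l$, independently and uniformly from $[1+\zeta,1+2\zeta]$. Set
$$X^\star_\varepsilon=\sum_{l=1}^r\big(v_l+\varepsilon\mathbf 1_{B_1\cup\dots\cup B_{l-1}}\big)\big(v_l+\varepsilon\mathbf 1_{B_1\cup\dots\cup B_{l-1}}\big)^\top.\tag{2}$$

For $\varepsilon=0$ and orthogonal initialization, the blocks evolve independently. Each is a rank-one instance with exponent $2-O(\rho)$, so nothing accumulates. Our main technical result says that an arbitrarily weak coupling makes formula (1) apply instead.

**Proposition 6 (Regularity).** Under the hypotheses of Theorem 1, with probability at least $1-e^{-pn/C_\delta}$ over $(v,\Omega)$, the good event of Appendix B holds and $(X^\star_\varepsilon,\Omega)$ is regular for all sufficiently small $\varepsilon>0$.

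The difficulty lies in (R3). The noise directions amplified in one block must have a nonsingular overlap with the leading eigenvectors of later blocks. To first order in $\varepsilon$, this overlap is a matrix $F$ involving edge eigenvectors of sparse random matrices, which are hard to control directly.

We use instead that $(\det F)^2$ is analytic in the weights $v_l$, on a domain that we prove to be connected. It then suffices to find one choice of weights with $\det F\ne0$. That choice may depend on $\Omega$ and need not be incoherent. We concentrate the weights on an induced matching of the observation graph, where the eigenvectors are explicit.

### 3.3 Orientation under Exact Parameterization

For $r'=r$, the solution set $\{U:UU^\top=X^\star\}$ has two components. By Proposition 5, the sign of $\det(Q_r^\top Z)$ decides which one GD reaches. If $\kappa\rho>1$, then $Q_r$ contains a noise eigenvector, so this sign can change along a path of well-aligned matrices $Z$. Some point of the path lies in neither basin of attraction.

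## 4 Conclusion and Future Directions

The accuracy of GD with small initialization deteriorates multiplicatively across the stages of learning. This forces a sample size of $dr\min\{r,\log\kappa\}^2$ and separates GD from convex relaxation under the standard sampling model.

Three questions remain. First, our thresholds for $\alpha$ and $\eta$ are not explicit. Second, the cubic bound uses a condition number exponential in $r$, so it leaves room for a $\widetilde O(dr^2)$ or better guarantee at bounded $\kappa$. Third, we prove the matching upper bound only for our family, and we do not show that $\widetilde O(dr^3)$ entries suffice for every incoherent matrix.

## Appendix A. Related Work

**Lower bounds.** Block-diagonal hard instances go back to Candès and Tao (2010). Cai et al. (2026, Theorem 3.4) show that the ordinary spectral estimator needs $p\gtrsim\kappa^2\mu r/d$. Theorem 3 has the same threshold but concerns the whole trajectory of GD. The $1/t$ decay of a surplus component is known in matrix sensing (Xiong et al., 2023). Our contribution is the level at which this slow phase begins.

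**Dependence on the initialization scale.** The closest result to Theorem 1 is due to Matt and Stöger (2025). For depth-two diagonal networks, they find the exact error exponent in terms of a null space constant, which does not depend on the magnitudes of the signal entries. In our noncommutative setting, the spread of the spectrum controls the exponent.

**Incremental learning.** The chain $\bar X_0,\dots,\bar X_r$ is the greedy low-rank path of Li et al. (2021), whose analysis of the later phases rests on alignment assumptions. Jin et al. (2023) prove incremental learning under restricted isometry. Pesme and Flammarion (2023) compute the jump times for diagonal networks.

**Techniques.** Transporting one signal subspace is the method of Li et al. (2018) and Ma and Fattahi (2024). Transporting a flag is the classical way to compute Lyapunov exponents (Benettin et al., 1980). The matrix $F$ is a Melnikov-type integral, and Lemma 11 is a version of the von Neumann–Wigner non-crossing rule.

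## Appendix B. Preliminaries

Write $W_{kl}$ for the $B_k\times B_l$ block of $W$, and put $A_l=W\circ v_lv_l^\top$. We identify vectors and matrices supported on a block with their restrictions to it. The *good event* is that, for all $k,l\le r$ and $i\le d$:

- **(G1)** $\big|\sum_{j\in B_k}W_{ij}-n\big|\le\zeta n$.
- **(G2)** $\|W_{kl}-J\|\le(1+\zeta)\rho n$ and $\lambda_{r+1}(W_{kk})\ge(1-\zeta)\rho n$.
- **(G3)** $W_{kk}$ has at most $n/8$ nonzero diagonal entries.

Appendix F shows that it fails with probability at most $e^{-c_\zeta pn}$. We take $C_\delta$ so large that $p$, $\rho$ and $\rho\log(1/\rho)$ are at most $\zeta$. Constants in $O(\zeta)$ are absolute.

On the good event, the graph of $W_{kk}$ is connected and not bipartite, and the bipartite graph of $W_{kl}$ is connected. Otherwise (G1) would give a second singular value of at least $(1-\zeta)n$, contradicting (G2).

Since $A_l=\operatorname{diag}(v_l)W_{ll}\operatorname{diag}(v_l)$, the min–max principle gives
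$$\|A_l\|=\lambda_1(A_l)=(1+O(\zeta))q^{1-l},\qquad\lambda_a(A_l)=(1+O(\zeta))\rho q^{1-l}\quad(2\le a\le r+1).\tag{3}$$

Almost surely, each $v_l$ has distinct entries on $B_l$, and all nonzero eigenvalues of $\sum_lA_l$ are simple. Within a block, simplicity follows from Lemma 11. Across blocks, it holds because rescaling $v_l$ rescales only the eigenvalues of $A_l$. Let $w_{l,a}$ be a unit eigenvector for $\lambda_a(A_l)$, with $w_{l,1}$ positive.

## Appendix C. Proofs for the Dynamic Flag Decomposition

Constants in this section may depend on $X^\star,\Omega,Z$.

### C.1 Proof of Lemma 4

Near $\Theta_k$ in $\mathcal M_k$, we have $\mathcal F_k=\operatorname{col}X$, and $X$ evolves autonomously. The linearization is therefore block triangular. Its $X$-block is stable by (R1). Its other block describes flags in $\mathbb R^d/\operatorname{col}\bar X_k$ moved by $e^{\tau\bar M_k}$. Each eigenvalue of this block is $\lambda-\lambda_{k,a}$, where $a\le r+1-k$ and $\lambda$ is a later eigenvalue of $\bar M_k$. These are negative by (R2).

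Near $\Theta_k$ in $\mathcal M_{k+1}$, the restriction of $X$ to $\mathcal F_{k+1}$ has one small eigenvalue $s$, with unit eigenvector $w$. It satisfies $\dot s=2s\,w^\top M(X)w$. The invariant hypersurface $\{s=0\}$ is locally a copy of $\mathcal M_k$, and the transverse eigenvalue is $2\lambda_{k,1}>0$. The required branch is the one with $s>0$. ∎

### C.2 Proof of Proposition 5

Put $b_{k,j}=1-\sum_{i<k}T_i\lambda_{i,j-i}$, so that $T_k=b_{k,k+1}/\lambda_{k,1}$ and $\gamma=2b_{r,r+1}$. Clearly $T_0>0$. If $T_0,\dots,T_{k-1}>0$, then (R2) gives $b_{k,j}>b_{k,k}=0$ for $j>k$. Positivity follows by induction.

Let $L=\log(1/\alpha)$. It suffices to show that every sequence $(\alpha,\eta)\to(0,0)$ has a subsequence along which the conclusions hold, with $c,C$ independent of the sequence.

Let $o_1,\dots,o_{r+1}$ be the Gram–Schmidt orthonormalization of the columns of $Z^\top Q_{r+1}$. Define
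$$\mathcal F_j(t)=\operatorname{span}(U_to_1,\dots,U_to_j),\qquad R_j=\|\mathcal P^\perp_{\mathcal F_{j-1}}U_to_j\|,\qquad a_j=\|\mathcal P^\perp_{\mathcal F_{j-1}}U_t\|.$$
Then
$$\max\{R_j,\sigma_j(U_t)\}\le a_j,\qquad R_1\cdots R_j\le\sigma_1(U_t)\cdots\sigma_j(U_t).\tag{4}$$
One iteration maps $(X,\mathcal F)$ to $(GXG,G\mathcal F)$, where $G=I+\eta M(X)$. This map is smooth in the state and in $\eta$, and it is a consistent discretization of the flow. It preserves every $\mathcal M_k$ and fixes every $\Theta_k$.

Fix a small constant $\nu>0$. We prove by induction that there are times $t_k$, with $\eta t_k=(\sum_{i<k}T_i+o(1))L$, at which the following holds.

> **(H$_k$)** The state is within $\nu$ of $\Theta_k$ (for $k=r$, $\|X_t-X^\star\|\le\nu$). Also $R_1\cdots R_k\asymp1$, and $a_j\asymp R_j=\alpha^{b_{k,j}+o(1)}$ for $j>k$.

On bounded intervals of $\tau$, we have $X_t\to0$ and $\mathcal F_j\to e^{\tau\bar M_0}\mathcal F_j(0)$. Since $Q_j^\top Z[o_1\cdots o_j]$ is invertible, the latter tends to $\operatorname{col}Q_j$ as $\tau\to\infty$. This gives (H$_0$).

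**Step 1: the plateau.** Assume (H$_k$) with $k<r$. Let $D_t$ be the distance from $\Theta_k$ to the point
$$(\mathcal P_{\mathcal F_k}X_t\mathcal P_{\mathcal F_k},\mathcal F_k,\dots,\mathcal F_{r+1})\in\mathcal M_k,$$
measured in a norm adapted to the sink. This projection changes $X_t$ by $O(a_{k+1})$, and it commutes with one iteration up to $O(\eta a_{k+1})$. Hence, near $\Theta_k$,
$$D_{t+1}\le(1-c\eta)D_t+C\eta\,a_{k+1}(t).\tag{5}$$

We have $\mathcal P^\perp_{G\mathcal F}GU=\mathcal P^\perp_{G\mathcal F}G\,\mathcal P^\perp_{\mathcal F}U$. So one iteration multiplies $a_j$ by at most $\|\mathcal P^\perp_{G\mathcal F_{j-1}}G\mathcal P^\perp_{\mathcal F_{j-1}}\|$. It multiplies $R_j$ by exactly $\|\mathcal P^\perp_{G\mathcal F_{j-1}}Gx\|$, where $x$ is a unit vector in $\mathcal F_j\cap\mathcal F_{j-1}^\perp$.

For $j>k$, both factors equal $1+\eta\lambda_{k,j-k}$ at $\Theta_k$ and are $O(\eta)$-Lipschitz in the state. With $\Delta_t=D_t+a_{k+1}(t)$, this gives
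$$\log\frac{R_j(t+1)}{R_j(t)}=\log(1+\eta\lambda_{k,j-k})+O(\eta\Delta_t),\qquad\frac{a_j(t+1)}{R_j(t+1)}\le e^{C\eta\Delta_t}\frac{a_j(t)}{R_j(t)}.\tag{6}$$
Likewise, the volume $R_1\cdots R_k$ changes by a factor $e^{O(\eta\Delta_t)}$, because $\bar M_k\bar X_k=0$.

Let $K$ bound $a_{k+1}/R_{k+1}$ at time $t_k$. Let $t'$ be the first later time with $R_{k+1}\ge\nu/K$. Before $t'$, and while $a_{k+1}\le2KR_{k+1}$, inequality (5) gives $\Delta_t=O(\nu)$. By (6), $R_{k+1}$ then grows by a factor of at least $1+\eta\lambda_{k,1}/2$ per step.

Summing the geometric series and using (5) yields $\eta\sum_t\Delta_t=O(\nu)$, with a constant independent of $K$. For small $\nu$, (6) shows that $a_{k+1}\le2KR_{k+1}$ persists until $t'$, and that all accumulated error terms are $O(1)$. Therefore $\eta(t'-t_k)=(T_k+o(1))L$, and at time $t'$
$$R_1\cdots R_{k+1}\asymp1,\qquad a_j\asymp R_j=\alpha^{b_{k+1,j}+o(1)}\quad(j>k+1).\tag{7}$$

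**Step 2: the transition.** Shift time so that $t'$ corresponds to $\tau=0$. Since $\eta(t'-t_k)\to\infty$, a subsequence of the trajectories converges locally uniformly to a solution of the flow on $(-\infty,0]$. This solution stays within $O(\nu)$ of $\Theta_k$. It lies in $\mathcal M_{k+1}$ because $a_{k+2}\to0$. It therefore lies on the local unstable manifold.

By (4) and (7), its matrix $X(0)$ is PSD of rank $k+1$, so the solution is the $(k+1)$-th transition. By (R3), it comes within $\nu/2$ of its endpoint in finite time. The iterates thus come within $\nu$ after $O(1/\eta)$ further steps. These steps change each $R_j$ and $a_j$ by a bounded factor, which proves (H$_{k+1}$).

**Step 3: the final phase.** After $t_r$, the iterates stay near $X^\star$, by the argument of Absil et al. (2005). Near $\{U:UU^\top=X^\star\}$, the Łojasiewicz inequality gives $\|\nabla f\|_F\ge cf^\vartheta$ for some $\vartheta\in(0,1)$. For small $\eta$, each step lowers $f$ by at least $\frac\eta2\|\nabla f\|_F^2$. By concavity,
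$$\|U_{t+1}-U_t\|_F\le C\big(f(U_t)^{1-\vartheta}-f(U_{t+1})^{1-\vartheta}\big),$$
so the remaining path length is small when $\nu$ is small.

Let $h_t=\lambda_{r+1}(X_t)$. By (4) and (H$_r$), $h_{t_r}=\alpha^{\gamma+o(1)}$. Now let $D_t$ be the adapted distance from $X^\star$ to the best rank-$r$ approximation of $X_t$. Arguing as for (5), and using $\|M(X_t)\|=O(D_t+h_t)$, we get
$$D_{t+1}\le(1-c\eta)D_t+C\eta h_t,\qquad|\log(h_{t+1}/h_t)|\le C\eta(D_t+h_t).$$
The quantities $h_t^\pm=h_te^{\pm(C/c)D_t}$ are comparable to $h_t$ and satisfy $\pm\log(h_{t+1}^\pm/h_t^\pm)\le C'\eta h_t$.

It follows that $1/h_t^-$ increases by at most $O(\eta)$ per step. Hence
$$\|X_t-X^\star\|\ge h_t\ge c\min\{h_{t_r},1/(\eta t)\}\qquad(t\ge t_r).$$
Similarly, $1/h_t^+$ decreases by at most $O(\eta)$ per step, so $h_t=O(h_{t_r})$ while $\eta(t-t_r)\le c/h_{t_r}$. After $O(L/\eta)$ such steps we also have $D_t=O(h_{t_r})$. This proves the upper bound.

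It remains to bound the error from below before $t_r$. Until the last plateau ends, $\sigma_r(U_t)\le a_r=O(\nu)$, so the error is at least $\sigma_r^\star/2$. During the last transition, (4) and (7) give $\lambda_{r+1}(X_t)=\alpha^{\gamma+o(1)}$. This proves part 1.

For part 2, repeat the proof without the index $r+1$. Now $h_t=0$, so $X_t\to X^\star$ geometrically and $U_t$ converges. The columns of $U_t$ orient $\mathcal F_r(t)$. At time $t_0$, their orientation relative to $Q_r$ is the sign of $\det(Q_r^\top e^{\tau\bar M_0}Z)$, which is the sign of $\det(Q_r^\top Z)$. Afterwards, $\mathcal F_r(t)$ follows the concatenated transitions to within $O(\nu)$. That curve does not depend on $Z$, so neither does the transport of orientation along it. ∎

## Appendix D. Proofs for the Main Theorems

### D.1 Proof of Theorem 1

By Proposition 6 and Fubini's theorem, we can fix $v$ so that its conclusion holds with the stated probability over $\Omega$. There are finitely many sets $\Omega$, so one small $\varepsilon>0$ serves all of the successful ones. Put $X^\star=X^\star_\varepsilon$.

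The bounds on $V^\star$ and $\sigma_k^\star$ hold strictly at $\varepsilon=0$, and hence for small $\varepsilon$. The rank condition of Proposition 5 holds for invertible $Z$, and for almost every $Z$ when $r'>r$. It remains to evaluate (1).

At $\varepsilon=0$, Lemma 7 gives $\bar M_i=\sum_{l>i}A_l$. Let $\phi(h)=(q^{-h}-\rho)_+$. By (3) and continuity,
$$\lambda_{i,j}=(1+O(\zeta))q^{-i}\big(\rho+\phi(j-1)\big)\quad(j\le r-i),\qquad\lambda_{i,r+1-i}=(1+O(\zeta))q^{-i}\rho.$$
Put $y_i=T_iq^{-i}>0$ and $S=\rho\sum_{i<r}y_i$. Then $\gamma=2-(2+O(\zeta))S$, and
$$\sum_{i<j}y_i\big(\rho+\phi(j-1-i)\big)=1+O(\zeta)\qquad(1\le j\le r).\tag{8}$$
The case $j=r$ shows that $S\le2$ and $\sum_iy_iq^{-(r-i)}\le2$.

Let $\theta=1-1/q$ and $\beta=\rho\theta$. Multiply (8) by $\beta(1-\beta)^{r-j}$ and sum over $j$. The right side becomes $1-(1-\beta)^r+O(\zeta)$. With $s=r-i$, the coefficient of $y_i$ on the left is
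$$\rho\big(1-(1-\beta)^s\big)+\rho\theta\sum_{h=0}^{s-1}(1-\beta)^{s-1-h}\phi(h).$$
If $\phi(h)>0$, then $\theta h\le h\log q\le\log(1/\rho)$. For such $h$ we have $(1-\beta)^{s-1-h}=(1+O(\zeta))(1-\beta)^s$. Moreover,
$$\theta\sum_{h<s}\phi(h)=1-q^{-s}-\theta\sum_{h<s}\min\{q^{-h},\rho\}=1-q^{-s}-O(\zeta).$$
The coefficient of $y_i$ is therefore $\rho(1+O(\zeta+q^{-s}))$, and the left side equals $S+O(\zeta)$. We conclude that
$$\gamma=2(1-\beta)^r+O(\zeta)=2e^{-\beta r}+O(\zeta).\qquad∎$$

### D.2 Proof of Corollary 2

Let $\delta=\gamma_0/4$ and $q=2$. Define $K$ by $2e^{-K/\sqrt2}=\gamma_0/4$, and put $m=\lceil K\sqrt{pn}\rceil$. For large $C_1$ and small $c_1$, the hypotheses give
$$m<r,\qquad2^m\le\kappa,\qquad pn\ge C_\delta(m+3\log d),\qquad pm\le1/C_\delta.$$
Theorem 1, applied with rank $m$ in dimension $mn$, gives a matrix whose exponent is at most $\gamma_0/2$ with probability at least $1-d^{-3}$.

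Take its direct sum with $r-m$ copies of the $n\times n$ matrix $J/n$, and pad with zeros. The result has the required rank, incoherence and condition number. Since $X_0=\alpha^2I$, the first $mn$ coordinates evolve independently of the rest. Their error is a lower bound for $\|X_t-X^\star\|$, which proves the first claim.

The admissible step-sizes include an interval $(0,\eta_0]$ that is common to the finitely many successful $\Omega$ and does not depend on the added blocks. Multiplying one added block by $1/\eta_0$ proves the second claim. ∎

### D.3 Proof of Theorem 3

The hypothesis forces $r\ge2$, and (3) gives $\lambda_1(A_r)<\lambda_r(A_1)$. At $\varepsilon=0$, the top $r$ eigenvectors of $\bar M_0$ therefore consist of $w_{1,1},\dots,w_{h,1}$, for some $h<r$, and of vectors $w'_{h+1},\dots,w'_r$ orthogonal to every $w_{l,1}$. By (G2), $w_{l,1}$ is within $O(\zeta)$ of $v_l/\|v_l\|$. All these eigenvectors continue to small $\varepsilon>0$, and we keep their names.

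For $|s|\le\zeta$, let $Z_s$ have the columns
$$w_{l,1}\ \ (l\le h),\qquad w_{l,1}\cos\zeta+w_l'\sin\zeta\ \ (h<l<r),\qquad w_{r,1}\cos s+w_r'\sin s.$$
They are orthonormal, and $\sigma_r(V^{\star\top}Z_s)\ge1-O(\zeta)$. Also, $\det(Q_r^\top Z_s)$ is a nonzero constant times $\sin s$.

By (R1), there is $c>0$ with the following property for all small $\eta$. Once $\|X_t-X^\star\|<c$, the iterates converge to a solution, and $\det(V^{\star\top}U_t)$ stays nonzero and keeps its sign.

Let $\mathcal S_\pm$ be the set of $s$ for which some iterate has error below $c$ and determinant of sign $\pm$. These two sets are open and disjoint. By Proposition 5, for small $\alpha$ and $\eta$ each contains one endpoint of $[-\zeta,\zeta]$. The interval is connected, so some $s$ lies in neither set. ∎

## Appendix E. Proofs for the Transfer of Noise

This section proves Proposition 6. Sections E.1 and E.2 are deterministic on the good event.

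### E.1 The Uncoupled Instance

**Lemma 7.** At $\varepsilon=0$, the matrices $\bar X_k=\sum_{l\le k}v_lv_l^\top$ satisfy (R1) and (R2), with $\bar M_k=\sum_{l>k}A_l$. Along the $k$-th transition, $X(\tau)=\bar X_{k-1}+u(\tau)u(\tau)^\top$, where $u$ is supported on $B_k$ and converges exponentially to $v_k$.

*Proof.* Property (R2) follows from Appendix B, and $\bar M_k\bar X_k=0$ is immediate. At $U=[v_1\cdots v_k]$, the second-order term of $f(U+H)$ is
$$\tfrac14\big\langle W,(UH^\top+HU^\top)^{\circ2}\big\rangle-\tfrac12\langle\bar M_k,HH^\top\rangle.$$
Let $H_{\rm out}$ consist of the rows outside $B_1\cup\dots\cup B_k$. By (G1) and (3), they contribute at least
$$\tfrac12\big((1-\zeta)q^{1-k}-(1+O(\zeta))q^{-k}\big)\|H_{\rm out}\|_F^2,$$
and the coefficient is positive.

The other rows contribute a sum of squares. It vanishes only if $H_{ib}/v_{a,i}+H_{ja}/v_{b,j}=0$ on every edge $(i,j)\in B_a\times B_b$ with $a,b\le k$. The graphs are connected, and not bipartite when $a=b$, so this identity extends to all pairs. The Hessian is thus positive except on the rotation directions, where $UH^\top+HU^\top=0$. This proves (R1).

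Let $u$ be the strong unstable solution of $\dot u=(A_k-W_{kk}\circ uu^\top)u$ that leaves $0$ along the positive vector $w_{k,1}$. The ratios $y_i=u_i/v_{k,i}$ satisfy
$$\dot y_i=\sum_{j\in B_k}W_{ij}v_{k,j}^2\,y_j(1-y_iy_j).$$
Every box $[1/K,K]^n$ is forward invariant, so this gradient flow accumulates only at positive equilibria.

At a positive equilibrium, take the smallest $K$ whose box contains $y$. A coordinate equal to $K$ forces its neighbors to equal $1/K$, and conversely. The graph is connected and not bipartite, so $K=1$. Hence $u\to v_k$, exponentially by (R1).

Finally, let $\mathcal F_j$ be the sum of $\operatorname{col}\bar X_{k-1}$ and the $(j-k+1)$-dimensional space $\mathcal E$ of Lemma 10(a). The resulting orbit in $\mathcal M_k$ tends to $\Theta_{k-1}$ as $\tau\to-\infty$, so it is the $k$-th transition. ∎

Hyperbolic equilibria and their unstable manifolds depend smoothly on parameters. Also, $MX+XM=0$ implies $MX=0$ when $X\succeq0$. Hence (R1) and (R2) persist for small $\varepsilon$, and $X(\tau)\to\bar X_k$ along the $k$-th transition. With a suitable time origin, $X(\cdot)$ and the projector $\Pi(\cdot)$ onto its column space are $C^1$ in $\varepsilon$, in the supremum norm on $\mathbb R$.

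To obtain (R3), it remains to identify the forward limit of $\mathcal F_j$ along the $k$-th transition, for $1\le k<r$ and $k<j\le r+1$. Fix such a pair $(k,j)$.

### E.2 The Transfer Matrix

At $\varepsilon=0$, label the eigenvalues by pairs $(l,a)$. Let $\mathcal I^-$ label the top $j-k+1$ eigenvalues of $\bar M_{k-1}$, and let $\mathcal I^+$ label the top $j-k$ eigenvalues of $\bar M_k$. Choose $\beta_-,\beta_+>0$ in the spectral gaps just below these two sets.

The pairs of $\mathcal I^-$ in block $k$ are $(k,1),\dots,(k,m+1)$ for some $0\le m\le r$. Its other pairs belong to $\mathcal I^+$. So the set of new pairs $\mathcal N=\mathcal I^+\setminus\mathcal I^-$ has $m$ elements, and their eigenvalues lie below $\beta_-$.

Write $M(\tau)=M(X(\tau))$, and use primes for $\varepsilon$-derivatives at $0$. At $\varepsilon=0$, the spaces of Lemma 10 have the following bases.

- The space $\mathcal E$ is spanned by solutions $x_0=u,x_1,\dots,x_m$ supported on $B_k$, together with $e^{\lambda_a(A_l)\tau}w_{l,a}$ for $(l,a)\in\mathcal I^-\cap\mathcal I^+$.
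- The space $\Psi$ is spanned by $\psi_{l,a}=e^{-\lambda_a(A_l)\tau}w_{l,a}$ for $(l,a)\in\mathcal I^+$.

Since $M_{kk}(\tau)$ decays exponentially, the limits $x_b(\infty)$ exist and are linearly independent, with $x_0(\infty)=v_k$. Define the $m\times m$ matrix
$$F_{(l,a),b}=\int_{\mathbb R}\psi_{l,a}(\tau)^\top M'_{lk}(\tau)\,x_b(\tau)\,d\tau,\qquad(l,a)\in\mathcal N,\ 1\le b\le m.\tag{9}$$

**Lemma 8.** If $m=0$ or $\det F\ne0$, then $\mathcal F_j$ has the limit required by (R3) for all small $\varepsilon>0$.

*Proof.* Continue both bases in $\varepsilon$ by Lemma 10(c). Their pairings do not depend on $\tau$. For $\psi=\psi_{l,a}$ with $(l,a)\in\mathcal N$,
$$\tfrac d{d\tau}\langle\psi,x_b'\rangle=\psi^\top M'x_b=-\tfrac d{d\tau}\langle\psi',x_b\rangle.$$
The first pairing vanishes at $-\infty$ because $\lambda_a(A_l)<\beta_-$. The second vanishes at $+\infty$ because $\beta_+>0$. Hence $\langle\psi,x_b\rangle'=F_{(l,a),b}$.

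After omitting $x_0$, the pairing matrix between $\Psi$ and $\mathcal E$ is
$$\begin{pmatrix}I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon F+o(\varepsilon)\end{pmatrix},$$
which is invertible for small $\varepsilon>0$.

By Lemma 10(a), $\mathcal E\subseteq\mathcal F_j$. By Lemma 10(b), a subspace of $\mathcal E$ converges to the span of the top $j-k$ eigenvectors of $\bar M_k$. The space $\mathcal F_j$ also contains $\operatorname{col}X(\tau)$, which converges to $\operatorname{col}\bar X_k$. These two limits are orthogonal, and their dimensions add up to $j$. ∎

We next make $M'_{lk}$ explicit for $l>k$. Differentiating $\Pi X=X$ gives $X'_{lk}=zu^\top$ with $z=\Pi'_{lk}u$, so $\|z\|=O(\|u\|)$. By (2),
$$M'_{lk}=W_{lk}\circ(v_l\mathbf 1^\top-zu^\top).$$
The $(l,k)$ block of the differentiated flow is $\dot z=A_lz+M'_{lk}u$, that is,
$$\dot z=\big(A_l-\operatorname{diag}(W_{lk}u^{\circ2})\big)z+v_l\circ W_{lk}u.\tag{10}$$
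By (G1) and (3),
$$\|A_l\|<\min\Big\{\lambda_1(A_k),\ \min_i(W_{lk}v_k^{\circ2})_i\Big\}.\tag{11}$$
The first bound in (11), together with $\|z\|=O(\|u\|)$, shows that $z$ is given by variation of constants from $-\infty$. The second shows that (10) is exponentially contracting for large $\tau$.

### E.3 Nonsingularity of the Transfer Matrix

**Lemma 9.** The probability that the good event holds, $m\ge1$ and $\det F=0$ is at most $e^{-cpn}$.

*Proof.* **Step 1: analytic continuation.** Freeze $W$, $v_k$, $m$ and $\mathcal N$. Regard (9) and (10) as defining $F$ as a function of the vectors $v_l$ whose blocks occur in $\mathcal N$. Let each such $v_l$ range over the set $\mathcal U(W_{ll})$ of Lemma 11, subject to (11) and to $\lambda_a(A_l)<\lambda_{m+1}(A_k)$ for $(l,a)\in\mathcal N$.

The set $\mathcal U(W_{ll})$ is a connected open cone. The constraints only bound $\|v_l\|$ by a positive continuous function of its direction. So the domain is connected and open.

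On this domain the eigenvalues $\lambda_a(A_l)$ are simple, and they are positive by Sylvester's law of inertia. The strict inequalities make the integrals for $z$ and $F$ converge uniformly on a small complex neighborhood of each point. Thus $(\det F)^2$, which does not depend on the signs of the eigenvectors, is real analytic.

A nonzero analytic function vanishes only on a null set, and there are finitely many choices of $(W,m,\mathcal N)$. It therefore suffices to find, with probability at least $1-e^{-cpn}$, one point of the domain where $\det F\ne0$.

**Step 2: small weights.** For $i\in B_l$ and $x\in\mathbb R^{B_k}$, define
$$g_i(x)=(W_{lk}x)_i-\frac{(W_{lk}v_k)_i\,\big(W_{lk}(v_k\circ x)\big)_i}{(W_{lk}v_k^{\circ2})_i}.$$
Put $v_l=\sqrt s\,\hat v$ with $\hat v\in\mathcal U(W_{ll})$, and let $s\to0$. By (10), for $\tau\ge0$,
$$s^{-1/2}z_i(\tau)=\hat v_i\frac{(W_{lk}v_k)_i}{(W_{lk}v_k^{\circ2})_i}+O(s+e^{-c\tau}).$$
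Hence $s^{-1/2}(M'_{lk}x_b)_i=\hat v_i\,g_i(x_b(\infty))+O(s+e^{-c\tau})$. Negative times contribute $O(\sqrt s)$ to (9), and $\lambda_a(A_l)$ is proportional to $s$. It follows that
$$s^{-1/2}\lambda_a(A_l)\,F_{(l,a),b}\ \longrightarrow\ \sum_{i\in B_l}(\hat v\circ w_{l,a})_i\;g_i(x_b(\infty)).\tag{12}$$

**Step 3: weights on a matching.** Suppose that each relevant block $B_l$ contains an induced matching without loops, with edges $(i_{l,a},i'_{l,a})$ for $1\le a\le\max\{a':(l,a')\in\mathcal N\}$. Suppose also that the $m$ functionals $g_{i_{l,a}}$, $(l,a)\in\mathcal N$, are linearly independent on
$$\mathcal X=\operatorname{span}(x_1(\infty),\dots,x_m(\infty)).$$

For $\xi\in(0,1)$, give $\hat v$ the value $1$ at $i_{l,a}$, the value $\xi^a/W_{i_{l,a}i'_{l,a}}$ at $i'_{l,a}$, and the value $0$ elsewhere. Then $W_{ll}\circ\hat v\hat v^\top$ consists of $2\times2$ blocks with eigenvalues $\pm\xi^a$. Its $a$-th eigenvector satisfies $\hat v\circ w_{l,a}\to\mathbf 1_{\{i_{l,a}\}}/\sqrt2$ as $\xi\to0$.

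The limit matrix in (12) is therefore invertible for small $\xi$. It stays invertible when each $\hat v$ is moved slightly into the dense set $\mathcal U(W_{ll})$. Taking $s$ small then gives the point required in Step 1.

**Step 4: testing one vertex.** Condition on $v$ and on diagonal blocks $W_{ll}$ that satisfy their parts of (G1)–(G3). This fixes $\mathcal N$ and $\mathcal X$, while the entries of the blocks $W_{lk}$ remain independent. For $0\ne x\in\mathcal X$, expanding gives
$$(W_{lk}v_k^{\circ2})_i\,g_i(x)=\sum_{h<h'}W_{ih}W_{ih'}\,(v_{k,h'}-v_{k,h})(x_hv_{k,h'}-x_{h'}v_{k,h}).\tag{13}$$
We claim that the right side is nonzero with probability at least $p/3$.

The vector $x$ is not a multiple of $v_k$. Choose $h$ in a smallest level set of the ratios $x_h/v_{k,h}$. The coefficient of $W_{ih}$ in (13) is a linear form in the other entries of the row. Since $v_k$ has distinct entries, this form has at least $n/2$ nonzero coefficients.

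Select $N=\lceil1/(4p)\rceil$ of them with a common sign. Their partial sum vanishes with probability $(1-p)^{2N}\in[1/3,2/3]$, so it has no atom above $2/3$. The linear form is thus nonzero with probability at least $1/3$. In that case, at most one value of $W_{ih}$ makes (13) vanish, and each value has probability at most $1-p$. This proves the claim.

**Step 5: building the matchings.** We choose the edges one at a time. Within $B_l$, let $\mathcal T$ be the set of loopless vertices that are neither chosen nor adjacent to a chosen vertex. Degrees are at most $3pn$ by (G1), so (G3) and $pr\le1/C_\delta$ give
$$|\mathcal T|\ge7n/8-2r(3pn+1)\ge3n/4.$$
The vertices of $\mathcal T$ with no neighbor in $\mathcal T$ index a zero principal submatrix of $W_{ll}$. Their number is therefore at most $\|W_{ll}-J\|\le n/4$. Hence at least $n/2$ vertices can serve as $i_{l,a}$, each with a partner in $\mathcal T$.

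If $(l,a)\notin\mathcal N$, take any of them. If $(l,a)\in\mathcal N$, choose $0\ne x\in\mathcal X$ annihilated by the functionals selected so far. Reveal the rows of $W_{lk}$ at previously untested candidates until (13) is nonzero, and select that candidate. Its functional is independent of the earlier ones.

During the first $\lfloor n/4\rfloor$ tests, an untested candidate is always available. By Step 4, each test succeeds with conditional probability at least $p/3$. We need $m\le r\le pn/C_\delta$ successes, so Chernoff's inequality bounds the failure probability by $e^{-cpn}$. ∎

Lemmas 7–9 and a union bound over at most $r^2$ pairs $(k,j)$ prove Proposition 6. ∎

## Appendix F. Concentration Inequalities

Conditions (G1) and (G3) follow from Chernoff's inequality.

For the norm bound in (G2), we use the following result of Latała et al. (2018, Section 4). Let $H$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose that $|H_{ij}|\le b$ and $\max_i\sum_j\mathbb EH_{ij}^2\le\sigma^2$. Then, for $0<\zeta'\le1$ and $x\ge0$,
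$$\mathbb P\big(\|H\|\ge2(1+\zeta')\sigma+x\big)\le Ne^{-c_{\zeta'}x^2/b^2}.$$
Apply this to $W_{kk}-J$ and to the symmetric dilation of $W_{kl}-J$. Take $b=1/p$, $\sigma^2=(n+1)/(2p)$, $\zeta'=\zeta/4$ and $x=\zeta\rho n/4$. Each bound fails with probability at most $2ne^{-c_\zeta pn}$.

The off-diagonal entries of $W_{kk}-J$ have variance $(1-p)/(2p)$, and Lindeberg's condition holds as $pn\to\infty$. The semicircle law therefore applies, with edge $\rho n\sqrt{1-p}$. For large $C_\delta$, the expected number of eigenvalues above $(1-\zeta)\rho n$ is at least $c_\zeta n$.

Resampling one row and column changes this number by at most $2$. By the bounded differences inequality, it is at least $c_\zeta n/2\ge r+1$, except with probability $e^{-c'_\zeta n}$. Adding $J\succeq0$ does not lower any eigenvalue, so (G2) follows. A union bound and $pn\ge C_\delta\log d$ complete the estimate.

## Appendix G. Auxiliary Lemmas

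The first lemma collects standard consequences of the roughness of exponential dichotomies (Coppel, 1978), applied to $M(\tau)-\beta_\pm I$.

**Lemma 10.** Let $M(\tau)$ be continuous and symmetric, with limits $M_\pm$ at $\pm\infty$. Suppose that $\beta_\pm$ is not an eigenvalue of $M_\pm$. Let $\mathcal H_\pm$ be the span of the eigenvectors of $M_\pm$ with eigenvalues above $\beta_\pm$.

- **(a)** The solutions of $\dot x=Mx$ that are $O(e^{\beta_-\tau})$ at $-\infty$ form a space $\mathcal E$, and $\mathcal E(\tau)\to\mathcal H_-$ at $-\infty$. If a space of solutions converges at $-\infty$ to an $M_-$-invariant space containing $\mathcal H_-$, then it contains $\mathcal E$.
- **(b)** The solutions of $\dot\psi=-M\psi$ that are $O(e^{-\beta_+\tau})$ at $+\infty$ form a space $\Psi$ of dimension $\dim\mathcal H_+$. Any space of solutions of $\dot x=Mx$ that has this dimension and pairs nondegenerately with $\Psi$ converges to $\mathcal H_+$ at $+\infty$.
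- **(c)** If $M(\cdot)$ is $C^1$ in a parameter in the supremum norm, then bases of $\mathcal E$ and $\Psi$ have local $C^1$ continuations in the corresponding weighted supremum norms on the two half-lines.

The last assertion of (a) follows by applying the first assertion to the equation restricted to the given space and comparing dimensions.

**Lemma 11.** Let $H$ be a symmetric $n\times n$ matrix whose support graph is connected. Let $\mathcal U(H)$ be the set of $v\in(0,\infty)^n$ for which all nonzero eigenvalues of $H\circ vv^\top$ are simple. Then $\mathcal U(H)$ is open, connected and of full measure in $(0,\infty)^n$.

*Proof.* The rank of $H\circ vv^\top$ is constant, so $\mathcal U(H)$ is open. Its complement is semialgebraic, and it suffices to show that this complement has dimension at most $n-2$.

Suppose that an eigenvector $x$ with eigenvalue $\lambda\ne0$ has support $S\ne[n]$. Then $y=v\circ x$ satisfies
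$$H_{S^c,S}\,y_S=0,\qquad v_i^2=\lambda y_i/(Hy)_i\quad(i\in S).$$
By connectivity, $H_{S^c,S}\ne0$, so $y_S$ lies in a proper subspace of $\mathbb R^S$. The vector $v_S$ is determined by $\lambda$ and the line through $y$. It therefore lies in a set of dimension at most $|S|-1$. Consequently, the vectors $v$ admitting two such eigenvectors with disjoint supports form a set of dimension at most $n-2$.

Partition the rest of the complement into finitely many smooth manifolds on which the eigenvalue multiplicities are constant. At a point of one of them, let the columns of $P$ be an orthonormal basis for the eigenspace of a multiple eigenvalue $\lambda\ne0$.

The nonzero rows $P_i$ lie on at least three distinct lines. Otherwise the eigenspace would be two-dimensional and would contain two vectors with disjoint supports. The matrices $P_i^\top P_i$ thus span a space of dimension at least three.

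Let $(\xi_iv_i)_i$ be a tangent vector to the manifold. The eigenvalue does not split in this direction, so its first-order perturbation $2\lambda\sum_i\xi_iP_i^\top P_i$ is a multiple of the identity. This imposes at least two independent linear conditions on $\xi$. Each manifold therefore has dimension at most $n-2$. ∎
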